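# Incentivized Bandit Learning with Sublinear Self-Reinforcing Preferences: Optimal Incentives and a Jump in the Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incentivized bandit model of Zhou, Liu, Dong and Deng (2021), users choose an arm with probability proportional to a power $\alpha$ of its accumulated reward, and the agent can only tilt this choice by offering payments. Their guarantees require $\alpha>1$. This paper treats $0<\alpha<1$, with regret measured against the best dynamic policy that knows the means. There are two main results.

(i) We find an asymptotically optimal incentive scheme. When the means are distinct, every asymptotically optimal policy must pay for all but at most one of the *suboptimal* arms in a constant fraction of the rounds.

(ii) We determine the best regret exponent that holds for every number of arms and every incentive strength. It is $1/2$ for $\alpha\le 1/2$ and $(2-\alpha)/(3-2\alpha)$ for $\alpha>1/2$, so it jumps from $1/2$ to $3/4$. The cause is a symmetry breaking: above $\alpha=1/2$, promoting one arm optimally can require first paying for some of its competitors.

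## 1 Introduction

On many online platforms, items that have satisfied more users attract more users. The platform cannot choose on their behalf, but it can offer coupons. Zhou et al. (2021) combined these two features in a multi-armed bandit (MAB) model with feedback function $F(x)=x^\alpha$. For $\alpha>1$, their policies identify the best arm, pay for it until it dominates, and then leave the rest to the feedback.

Measured feedback is often weaker. Kunegis et al. (2013) estimated the attachment exponent in 47 online networks. It was below one in about 70% of them, including every rating network studied. For $\alpha<1$ no arm takes over, so steering never ends. Three questions arise:

- **(a)** If the means were known, which arms should be paid for, and when?
- **(b)** How much reward is lost because the means are unknown?
- **(c)** Does it help to keep revising the plan as data arrive?

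The contributions of this paper are as follows.

- **Optimal incentives (Theorem 1).** A *ladder* policy is asymptotically optimal. It spreads payments over a shrinking list of arms in proportion to their current preference rates. With at least three arms and distinct means, always paying for the best arm loses $\Theta(T)$.
- **Two learning policies (Theorems 2 and 3).** Watch-Then-Commit has regret $\tilde O(T^{(2-\alpha)/(3-2\alpha)})$ for every $\alpha<1$. UCB-Ladder has regret $\tilde O(\sqrt T)$ for $\alpha\le1/2$.
- **Lower bounds (Theorem 4).** The rate $\sqrt T$ can never be improved. For $\alpha>1/2$, no policy improves the exponent of Watch-Then-Commit across all numbers of arms and incentive strengths.

For $\alpha\le 1/2$, the bounds match up to logarithms in every fixed system. For $\alpha>1/2$, the exponents match in the limit of strong incentives with enough arms. The exact exponent of each fixed system in that range is not determined here.

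## 2 Related Work

The model is due to Zhou et al. (2021), and Zhou et al. (2022) added delayed feedback. The simulations in the first paper suggest that its policies lose sublinear regret when $\alpha\le1$. Shah et al. (2018) studied self-reinforcing arrivals when the agent pulls the arms itself. For $\alpha<1$ they obtained regret $\Theta(T^{1-\alpha}\log^\alpha T)$ against always pulling the best arm, using balanced exploration with elimination. Here, balancing and elimination are needed even when there is nothing to learn.

Payments to myopic users were studied by Frazier et al. (2014) and Wang and Huang (2018), among others. In those models, the purpose of paying for an apparently inferior arm is to gain information. Nadkarni et al. (2024) studied bandits that shape a population through linear urn dynamics.

Closest to our dynamics is the trial-offer market of Maldonado et al. (2018). With known qualities and a static ranking, they proved that sublinear feedback leads to a unique equilibrium. Their proof uses the coordinates $(\text{share})^{1-\alpha}/\text{quality}$. Our clocks are a controlled version of these coordinates and of the classical embedding of urns in continuous time (Athreya and Karlin, 1968; Davis, 1990). Our multipliers are the costates of Pontryagin's maximum principle, although everything we need about them is proved directly.

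Khanin and Khanin (2001) found a threshold at $\alpha=1/2$ in the fluctuations of an uncontrolled urn. That threshold appears in our error term $E_T$. The jump in regret is a larger effect, caused by a loss of concavity in the deterministic control problem.

## 3 System Model and Problem Statement

There are $m\ge2$ arms, $A=\{1,\dots,m\}$, with Bernoulli rewards. The mean vector $\mu$ lies in $\mathcal M=[\mu_0,1]^m$ for a fixed $\mu_0\in(0,1/2]$, and ties are allowed. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. After round $t$, arm $i$ has $T_i(t)$ pulls, total reward $S_i(t)$ and empirical mean $\hat\mu_i(t)$.

**1) Preference and Bias Modeling.** Fix $\alpha\in(0,1)$ and biases $\theta_i>0$. The preference rates in round $t$ are
$$\lambda_i=\frac{F_i}{\sum_jF_j},\qquad F_i=(S_i(t-1)+\theta_i)^\alpha .$$

**2) Incentive Mechanism Modeling.** In each round the agent offers a fixed payment on one arm or on none. We take the impact $G(b,t)$ of Zhou et al. to be a constant $G>0$, as it is in their simulations. The user pulls arm $i$ with probability
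$$\hat\lambda_i=\frac{\lambda_i+Gu_i}{1+G}.$$
Here $u$ is the indicator vector of the paid arm, or $u=\lambda$ if nothing is offered. A randomized decision gives a mixture of these vectors. The agent knows $\alpha,G,\theta,T$ and observes every pull and reward.

**3) Regret Modeling.** Let $\Gamma_T=\sum_iS_i(T)$. Let $V_T(\mu)$ be the largest value of $\mathbb E\Gamma_T$ over all policies, including those that know $\mu$. Define
$$R_T(\pi,\mu)=V_T(\mu)-\mathbb E^\pi_\mu\Gamma_T,\qquad R_T^*=\inf_\pi\sup_{\mu\in\mathcal M}R_T(\pi,\mu).$$
There is no budget on the number of payments.

Throughout,
$$q=\frac1{1-\alpha},\qquad r=(1+G)(q-1),\qquad L=\log T,\qquad E_T=L^4T^{\max(\alpha,1/2)}.$$
Thus $\alpha\le1/2$ means $q\le2$. The norm $|\cdot|$ is the maximum norm, and $T$ is large. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot),\lesssim,\asymp$ depend only on $m,\alpha,G,\theta,\mu_0$.

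## 4 Policy Designs and Performance Analysis

### 4.1 The Basic Idea

The agent keeps a *clock* $\tau$ and a *head start* $x_i$ for each arm, all initially zero. In each round they increase by
$$\frac1{(1+G)\sum_jF_j}\qquad\text{and}\qquad\frac{Gu_i}{(1+G)F_i},\tag{1}$$
respectively. Put $y_i=\tau+x_i$ and $w_i=(\mu_i/q)^{q-1}$, and define
$$N_i(y)=\frac{w_iy_i^q}{q},\qquad N=\sum_iN_i,\qquad P=\sum_i\mu_iN_i,\qquad Z=\sum_iw_iy_i^{q-1}.$$
Up to noise, $N_i$ is the number of pulls of arm $i$, $P$ is the total reward, and $Z=\sum_iF_i$.

Both policies use the following **list rule**: given a list $U\subseteq A$, pay for $i\in U$ with probability $\lambda_i/\sum_{j\in U}\lambda_j$. By (1), all listed arms gain exactly the same head start. For $U=A$, the rule has the same effect as offering nothing.

**Definition 1 (Ladder).** Let $h\in[0,\infty]^m$ be a vector of *caps*, at least one of them infinite. The ladder with caps $h$ is $y_i(\tau)=\tau+\min(H(\tau),h_i)$, where the *level* $H$ solves
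$$H(0)=0,\qquad \frac{dH}{d\tau}=\frac{G\,Z(y)}{\sum_{i:h_i>H}w_iy_i^{q-1}}.$$
The ladder is *grounded* if some cap is zero.

The solution is linear until the first positive cap is reached, and the equation is regular between successive caps. Set
$$v(\mu)=\sup_{\text{ladders}}\frac{P(y(1))}{N(y(1))}.$$
An *optimal ladder* is a grounded ladder that attains $v(\mu)$ and has an infinite cap on a best arm. In an optimal ladder, caps of at least $H(1)$ are written as $\infty$. Appendix A shows that one exists. Fix one for each $\mu$, and define the *planned caps* $h^T(\mu)=(T/N(y(1)))^{1/q}\,h$.

**Theorem 1 (Optimal Incentives).** *Let $0<\alpha<1$.*

*(a) Uniformly on $\mathcal M$, $V_T(\mu)=v(\mu)T+O(E_T)$. This is attained, up to $O(E_T)$, by the list rule that removes arm $i$ once $x_i\ge h_i^T(\mu)$.*

*(b) Fix $\mu$ with distinct entries. Any policy with regret $o(T)$ at $\mu$ makes $\Omega(T)$ offers in expectation on each of at least $m-2$ suboptimal arms.*

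**Remark 1.** Since $F$ is concave, spreading payments over the better arms increases $\sum_jF_j$. This dilutes the preference for the remaining arms and slows their growth. For $\alpha\le1/2$, arms leave the list in increasing order of their means. Part (a) also shows that the smallest regret against the benchmark $\mu^*T$ of Zhou et al. is $(\mu^*-v)T+O(E_T)$.

### 4.2 The Watch-Then-Commit Policy

> **Policy 1: Watch-Then-Commit**
>
> **1) Watching Phase:** Offer nothing for $t_1=\lceil T^{2(1-\alpha)/(3-2\alpha)}\rceil$ rounds. Let $\hat\mu$ be the empirical means, projected onto $\mathcal M$.
>
> **2) Ladder Phase:** Start with $U=A$. Before each round, remove every arm with $x_i\ge h_i^T(\hat\mu)$. Then apply the list rule.

**Theorem 2 (Watch-Then-Commit).** *For $0<\alpha<1$, Policy 1 has regret $O(T^{(2-\alpha)/(3-2\alpha)}\sqrt{\log T})$, uniformly on $\mathcal M$.*

*Proof Sketch.* Starting the ladder late costs $O(t_1(T/t_1)^\alpha)$. Planning with the wrong means costs $O(T\sqrt{L/t_1})$. See Appendix C.

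### 4.3 The UCB-Ladder Policy

The second policy uses upper confidence bounds on the *caps*.

> **Policy 2: UCB-Ladder**
>
> Start with $U=A$. Before round $t+1$:
>
> **1) Estimation:** Form $\mathcal C_t=\{\tilde\mu\in\mathcal M:|\tilde\mu_i-\hat\mu_i(t)|\le\sqrt{2L/T_i(t)}\text{ for all }i\}$. Unpulled arms impose no constraint.
>
> **2) Elimination:** Remove every arm with $x_i\ge\sup_{\tilde\mu\in\mathcal C_t}h_i^T(\tilde\mu)$, but never empty the list.
>
> **3) Payment:** Apply the list rule.

**Theorem 3 (UCB-Ladder).** *For $0<\alpha\le1/2$, Policy 2 has regret $O(\sqrt T\log^4T)$, uniformly on $\mathcal M$.*

*Proof Sketch.* The loss of a ladder is at most quadratic in its weighted distance from an optimal ladder. For $\alpha\le1/2$, optimal ladders depend on $\mu$ in a Lipschitz way, with the same weight, even at ties. A late removal at round $t$ therefore costs $\tilde O(T^\alpha t^{1/2-\alpha})$, which is $\tilde O(\sqrt T)$. See Appendix D.

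### 4.4 Lower Bounds

**Theorem 4 (Lower Bounds).**

*(a) For all $\alpha\in(0,1)$, $m\ge2$ and $G>0$, we have $R_T^*\ge c\sqrt T$.*

*(b) For each $\alpha\in(1/2,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that for all $G\ge1$ and $m\ge m_0(\alpha,G)$,*
$$R_T^*\ge c\,T^{\frac{2-\rho}{3-2\rho}}-CE_T,\qquad\text{where}\quad\rho=\frac{\alpha}{1+C_\alpha(1+G)^{1-q}}.$$

*Proof Sketch.* Take one good arm and many nearly identical competitors. Giving half of the competitors a head start of relative size $a$ costs order $a^q$. By concavity, it lowers their total preference weight, for a given total reward, by order $a^2$. When $q>2$ this is profitable, so the agent should treat the competitors unequally from the start. Choosing among them early risks choosing wrongly, while delay is amplified by the feedback. See Appendix E.

As $G\to\infty$ we have $\rho\to\alpha$. Also $(2-\alpha)/(3-2\alpha)>\alpha$, so $E_T$ is negligible in part (b) for large $G$. Theorems 2–4 therefore give the main result.

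**Corollary 5 (The Regret Exponent).**
$$\sup_{m,G,\theta}\ \limsup_{T\to\infty}\frac{\log R_T^*}{\log T}=\begin{cases}\dfrac12,&0<\alpha\le\frac12,\\[2mm]\dfrac{2-\alpha}{3-2\alpha},&\frac12<\alpha<1.\end{cases}$$

**Remark 2.** A jump also occurs at every fixed $G\ge1$. For $1/2<\alpha\le2/3$ and enough arms, Theorem 4(b) gives an exponent larger than $2/3$.

## 5 Conclusion

Under sublinear feedback, finding the best arm and paying for it is not optimal. The agent must learn a schedule of payments across the arms. Up to $\alpha=1/2$, this is possible with $\tilde O(\sqrt T)$ regret. Above that value, a single round of estimation already attains the best general exponent. Natural next questions are the exact exponent for fixed $m$ and $G$ when $\alpha>1/2$, efficient computation of the caps, and the effect of a payment budget.

# Supplementary Material

## A Paths and Ladders

A dot denotes $d/d\tau$. For a ladder, write $Y=\tau+H=\max_iy_i$. Definition 1 gives
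$$\dot N=(1+G)Z,\qquad G\le\dot H\lesssim1.$$
If the ladder is grounded, then $\dot H\ge G+c$. The rescaling $s\,y(\tau/s)$ is the ladder with caps $sh$.

A *path with error $\eta$* on $[0,\tau_e]$ is a function $y_i=\tau+x_i$ with the following two properties.

- Each $x_i$ is absolutely continuous and nondecreasing, with $x_i(0)=0$.
- There are $\tau_0\ge0$ and $\delta(\cdot)\ge0$ with $\tau_0+\int_{\tau_0}^{\tau_e}\delta\le\eta$ such that, on $[\tau_0,\tau_e]$,
$$y_i\lesssim\tau,\qquad\dot y_i\lesssim1,\qquad|\dot N-(1+G)Z|\le\delta\,\tau^{q-1}.$$

A ladder is a path with error zero. The *observed path* is obtained by interpolating (1) linearly.

**Lemma 1 (Concentration).** *Under any policy, the following hold with probability at least $1-1/T$.*

1. *The observed path is a path with $\tau_0=L^4$ and error $O(E_TT^{-\alpha})$.*
2. *The clock reaches $\tau_0$ within $O(\tau_0^q)$ rounds. After that, $t\asymp\tau^q$ and $T_i(t)\gtrsim t$.*
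3. *At the final clock value $\tau_e$, we have $T=N+O(E_T)$ and $S_i(T)=\mu_iN_i+O(E_T)$.*
4. *$\mu\in\mathcal C_t$ for all $t\le T$.*

We call this the *good event*.

*Proof.* Part 4 follows from Hoeffding's inequality and a union bound.

Let $\Psi=\sum_{k<S_i}(k+\theta_i)^{-\alpha}$ and $Q=\sum_{k<S_i}(k+\theta_i)^{-2\alpha}$. In each round, $\Psi$ increases by $1/F_i$ with probability $\mu_i\hat\lambda_i$, and $y_i$ increases by $\hat\lambda_i/F_i$. So $\Psi-\mu_iy_i$ is a martingale with bounded increments. Its predictable variance is at most the compensator $\bar Q$ of $Q$.

Freedman's inequality (1975) states that a martingale $M$ with $M_0=0$, increments bounded by 1 and predictable variance $V$ satisfies
$$\mathbb P(\exists t:|M_t|\ge a,\ V_t\le s)\le2e^{-a^2/(2(s+a))}.$$
A union bound over dyadic $s$ gives $|M_t|\lesssim\sqrt{LV_t}+L$ for all $t\le T$, with probability at least $1-T^{-2}$. Applied to $Q-\bar Q$, this gives $\bar Q\lesssim Q+L$. Applied to $\Psi-\mu_iy_i$, it then gives $|\Psi-\mu_iy_i|\lesssim\sqrt{LQ}+L$.

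Put $X=q(S_i+\theta_i)^{1/q}$ and $\nu=(1-q/2)_+<1/2$. Then $\Psi=X+O(1)$ and $Q\lesssim LX^{2\nu}$, so $|X-\mu_iy_i|\lesssim LX^\nu$. Since $F_i=(X/q)^{q-1}$, we always have $F_i\lesssim(y_i+\tau_0)^{q-1}$. For $y_i\ge\tau_0$ we have
$$F_i=w_iy_i^{q-1}\big(1+O(Ly_i^{\nu-1})\big),\qquad S_i=\mu_iN_i\big(1+O(Ly_i^{\nu-1})\big).\tag{2}$$
These estimates also hold within a round, because $y_i$ moves by $O(1)$.

By (1),
$$\sum_iF_i\dot x_i=G\sum_iF_i,\qquad t=\int\sum_iF_i\,dy_i.$$
Once the largest coordinate exceeds $\tau_0$, the first identity shows that it has bounded speed. Hence $\max_iy_i\le\tau_0+C\tau$. For $\tau\ge\tau_0$ it follows that $y_i\asymp\tau$ and $\dot y_i\lesssim1$. Substituting (2) into the first identity gives part 1, with $\delta=CL\tau^{\nu-1}$. The second identity, (2) and $T_i\ge S_i$ give parts 2 and 3. ∎

**Lemma 2 (Comparison).** *Let $y$ be a ladder with caps $h$ and level $H$. Let $\tilde y_i=\tau+\min(\tilde H,\tilde h_i)$ be a path with error $\eta$, where $\tilde H\ge G\tau$ and some $\tilde h_i=\infty$. Put*
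$$e(\tau)=\max_i|\min(H,h_i)-\min(H,\tilde h_i)|.$$
*Then $e$ is nondecreasing and $e\le2|y-\tilde y|$. If $h=\tilde h$ or $y$ is grounded, then $|y-\tilde y|\lesssim e+\eta$.*

*Proof.* The first claims hold because $H$ increases and $|H-\tilde H|\le|y-\tilde y|$. The last is immediate for $\tau\le\tau_0$.

For $\tau\ge\tau_0$, let $z_i(\ell)=\tau+\min(\ell,\tilde h_i)$. Then $\tilde y=z(\tilde H)$ and $|y-z(H)|=e$. For $\ell$ between $H$ and $\tilde H$,
$$\partial_\ell N(z)\asymp\tau^{q-1},\qquad(1+G)\,\partial_\ell Z(z)=\frac r{\tau+\ell}\,\partial_\ell N(z).$$
Hence $M=N(y)-N(\tilde y)$ satisfies
$$\dot M=sM+O(\tau^{q-2}e+\tau^{q-1}\delta),$$
where $s$ is an average of $r/(\tau+\ell)$ with respect to a density comparable to the uniform one. Thus $0\le s\le(q-1)/\tau$. If $y$ is grounded, then $H\ge(G+c)\tau$, so $s\le(q-1-c')/\tau$.

Let $f=|M|/\tau^{q-1}$, so $f(\tau_0)\lesssim\tau_0$. If $h=\tilde h$, then $\dot f\le C\delta$. If $y$ is grounded, then $\dot f\le(Ce-c'f)/\tau+C\delta$. In both cases $f\lesssim e+\eta$. Finally, $|H-\tilde H|\lesssim f+e$. ∎

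A ladder for $\tilde\mu$ is a path for $\mu$ with $\tau_0=0$ and $\delta\lesssim|\mu-\tilde\mu|$. Lemma 2 therefore gives:

$$\text{Changing the means by }d\text{ moves a ladder with fixed caps by }O(d\tau)\text{, and moves }v\text{ by }O(d).\tag{3}$$

Define the *loss*
$$\Lambda(y)=vN(y)-P(y)=\sum_i\Delta_iN_i(y)-(\mu^*-v)N(y).$$
By rescaling, $\Lambda\ge0$ at every point of every ladder. On the good event,
$$vT-\Gamma_T=\Lambda(y(\tau_e))+O(E_T).\tag{4}$$

For a grounded ladder with end time $\bar\tau$, define its *multiplier* $p$ and two weights by
$$p(\tau)=(\mu^*-v)\exp\Big(r\int_\tau^{\bar\tau}\frac{ds}{Y(s)}\Big),\qquad g=p\,\tau^{q-1},\qquad W=p\,\tau^{q-3}.$$
The multiplier is nonincreasing. Since $Y\ge(1+G+c)\tau$, there is a constant $\gamma\in(0,1]$ with
$$\gamma g\le\tau\dot g\le(q-1)g.\tag{5}$$
In particular, $\int_0^sW\tau\,d\tau\lesssim g(s)$.

**Lemma 3 (Domination).** *Let arm 1 be a best arm, and let $y$ be a path with error $\eta$ on $[0,\tau_e]$. Put $s=\min_{i\ne1}x_i(\tau_e)$. Let $y^\circ$ be the grounded ladder with end time $\bar\tau=\tau_e+s$ and caps $h_1=\infty$, $h_i=x_i(\tau_e)-s$ for $i\ne1$. Then, with $W$ the weight of $y^\circ$,*
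$$\Lambda(y(\tau_e))\ge\Lambda(y^\circ(\bar\tau))+c\int_{\tau_0+s}^{\bar\tau}W\,|y^\circ(\tau)-y(\tau-s)|^2d\tau-C\eta\,\tau_e^{q-1}.$$

*Proof.* Put $z(\tau)=y(\tau-s)$, so that $z_i\le\tau+h_i$. Let $Y=\max_iy_i^\circ$, and define
$$\psi(a)=a^{q-1}-\frac{(q-1)a^q}{qY},\qquad\text{so that}\qquad\psi'(a)=(q-1)a^{q-2}\Big(1-\frac aY\Big).\tag{6}$$
On $[0,\tau+h_i]$, the function $\psi$ is unimodal with its maximum at $y_i^\circ$. Integrating $\psi'$ over the half of the interval between $z_i$ and $y_i^\circ$ that is nearer to $y_i^\circ$ gives
$$\psi(y_i^\circ)-\psi(z_i)\gtrsim\tau^{q-3}(y_i^\circ-z_i)^2.$$
Multiply by $(1+G)pw_i$ and sum over $i$. With $M=N(y^\circ)-N(z)$, this gives
$$\frac d{d\tau}(pM)\ge cW|y^\circ-z|^2-g(\tau)\,\delta(\tau-s).$$
At time $\tau_0+s$ we have $pM\ge-Cg\tau_0$. Throughout, $g\le g(\bar\tau)\lesssim\tau_e^{q-1}$. At time $\bar\tau$ we have $z_i\ge y_i^\circ$ for $i\ne1$, so $\Lambda(z)-\Lambda(y^\circ)\ge pM$. Integrating proves the lemma. ∎

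With $\eta=0$, Lemma 3 shows that the supremum defining $v$ may be restricted to grounded ladders with $h_1=\infty$. On $[0,1]$, their other caps may be taken in a compact interval, and by Lemma 2 they depend continuously on those caps. Hence an optimal ladder exists.

## B Optimality Conditions

In this section, ladders end at time 1, and integrals are over $[0,1]$ unless limits are shown.

A *ramp* is a function $\varrho(\tau)=\min((\tau-\sigma)_+,\ell)$ with $\sigma,\ell\ge0$ and $\sigma+\ell\le1$. Its midpoint is $a=\sigma+\ell/2$. The weight of any grounded ladder satisfies
$$\int W\varrho\lesssim\int_a^1W\varrho,\qquad\text{and hence}\qquad\ell\int W\varrho\lesssim\int W\varrho^2.\tag{7}$$
To see this, note that $\varrho/\tau\le\ell/(2a)$ on $[\sigma,a]$. By (5),
$$\int_\sigma^a\frac g\tau\le\frac{g(a)}\gamma\big(1-(\sigma/a)^\gamma\big)\le\frac{g(a)\,\ell}{2a\gamma}.$$
So the first half of the ramp contributes $O(W(a)\ell^2)$. The second half contributes at least $cW(a)\ell^2$.

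For a grounded ladder, let $\sigma_i$ be the time at which $H$ reaches $h_i$, truncated at 1. Define
$$k_i(\tau)=\int_0^\tau rp\,y_i^{q-2}\Big(1-\frac{y_i}Y\Big).$$
Then $\dot k_i\asymp W\cdot(\tau-\sigma_i)_+$.

**Lemma 4 (Expansion).** *Let $y$ be a grounded ladder and $\tilde y$ any ladder for the same means. Let $\bar e\ge|y-\tilde y|$ be nondecreasing. Then, at time 1,*
$$p\,\big(N(\tilde y)-N(y)\big)=\sum_iw_ik_i\,(\tilde y_i-y_i)-\mathcal E,$$
*where $|\mathcal E|\lesssim\int W\bar e^2$. If $q\le2$, then also $\mathcal E\gtrsim\int W|y-\tilde y|^2$.*

*Proof.* Let $f=(1+G)p\,\psi$, with $\psi$ as in (6) for the ladder $y$. For every ladder $z$ we have $\frac d{d\tau}(pN(z))=\sum_iw_if(z_i)$. Also $f'(y_i)=\dot k_i$. Put
$$B_i=f(y_i)+f'(y_i)(\tilde y_i-y_i)-f(\tilde y_i).$$
Integrating by parts and using $k_i\,dx_i=0$ gives the identity, with
$$\mathcal E=\sum_iw_i\Big(\int B_i+\int k_i\,d\tilde x_i\Big).$$
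For arguments of order $\tau$ we have $|f''|\lesssim W$, and $f''\le-cW$ if $q\le2$. This handles the terms $B_i$. The remaining terms are nonnegative, so only an upper bound on them is needed.

Let $\tilde\sigma_i$ be defined like $\sigma_i$ for $\tilde y$. Let $\varrho_i$ be the ramp that starts at $\sigma_i$ and has length $\ell_i=(\tilde\sigma_i-\sigma_i)_+$. On $[\sigma_i,\tilde\sigma_i]$ we have $\tilde y_i=\max_j\tilde y_j$, while $y_i\le\max_jy_j-G(\tau-\sigma_i)$. Thus $\varrho_i\lesssim\bar e$. By (7),
$$\int k_i\,d\tilde x_i\lesssim\ell_i\int W\varrho_i\lesssim\int W\bar e^2.\tag{8}$$
∎

**Lemma 5 (Optimality).** *An optimal ladder $y$ satisfies*
$$k_i(1)=\Delta_i\,y_i(1)^{q-1}\quad\text{for every }i.\tag{9}$$
*Moreover, for $\tilde y$ and $\bar e$ as in Lemma 4, $\Lambda(\tilde y(1))\lesssim\int W\bar e^2$.*

*Proof.* Since $\Lambda(y(1))=0$, Lemma 4 gives, at time 1,
$$0\le\Lambda(\tilde y)=\sum_iw_i\Big(\Delta_i\frac{\tilde y_i^q-y_i^q}q-k_i(\tilde y_i-y_i)\Big)+\mathcal E.\tag{10}$$

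We first show that $k_i(1)\le\Delta_iy_i(1)^{q-1}$. This is trivial if $h_i\ge H(1)$. Otherwise, lower every infinite cap to $H(1)$, except on one best arm. This does not change $y$ on $[0,1]$. Obtain $\tilde y$ by raising $h_i$ by a small $\epsilon$.

By Lemma 2 we may take $\bar e=C\min(\epsilon,\tau)$. Since $W\tau$ is integrable, $\mathcal E=o(\epsilon)$. At time 1, coordinate $i$ rises by $\epsilon$, and the other coordinates with caps below $H(1)$ are unchanged. The remaining coordinates contribute nonpositive terms to (10). Letting $\epsilon\to0$ proves the inequality.

Next, we claim that $\sum_iw_ik_i=(1+G)pZ$ at all times. Both sides vanish at zero, and
$$\frac d{d\tau}\Big((1+G)pZ-\sum_iw_ik_i\Big)=G\dot pZ+rp\sum_iw_iy_i^{q-2}\dot x_i=G\dot pZ+\frac{rp}Y\,GZ=0.$$
The function $\Lambda(y(\tau))$ is nonnegative and vanishes at 1, so its left derivative there is at most zero. Since $\dot y_i\ge1$, at time 1 we get
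$$\sum_iw_i\Delta_iy_i^{q-1}\le(1+G)pZ=\sum_iw_ik_i.$$
Together with the termwise inequalities, this proves (9).

By (9), the $i$th summand in (10) is $O(k_i(1)(\tilde y_i(1)-y_i(1))^2)$. We have $|\tilde y_i(1)-y_i(1)|\lesssim\bar e(\sigma_i)+\ell_i$ and $\ell_i(\tau-\sigma_i)_+\le\varrho_i$. So the summand is $O(\int W\bar e^2+\ell_i\int W\varrho_i)$, and (8) completes the proof. ∎

Suppose the means are not all equal, so that $p>0$. By (9), the best arms are exactly those with infinite caps. If $q\le2$, the integrand defining $k_i$ decreases in $y_i$, so $h_i<h_j$ implies $\Delta_i>\Delta_j$. In that case every worst arm has cap zero.

## C Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Work on the good event, whose complement contributes $O(1)$ to the regret. At round $t_1$, the clock is $\tau_1\asymp t_1^{1-\alpha}$ and $d=|\hat\mu-\mu|\lesssim\sqrt{L/t_1}$.

The observed path has the form required by Lemma 2, with caps within $O(\tau_1+1)$ of $h^T(\hat\mu)$. As a path for $\hat\mu$, it has error $O(E_TT^{-\alpha}+d\tau_e)$. It therefore stays within $O(\xi)$ of the planned ladder, where
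$$\xi=\tau_1+E_TT^{-\alpha}+dT^{1-\alpha}.$$
So at time $\tau_e$ the planned ladder has $N=T+O(\xi T^\alpha)$ and $P=\Gamma_T+O(\xi T^\alpha)$.

At its own end time, the planned ladder has $N=T$ and $P=v(\hat\mu)T$. Along a ladder, $P$ changes by no more than $N$ does. Using (3),
$$\Gamma_T=v(\mu)T+O\big(t_1^{1-\alpha}T^\alpha+E_T+dT\big).\tag{11}$$
On the other hand, Lemma 3 and (4) give $V_T\le vT+O(E_T)$. Substituting the value of $t_1$ proves the theorem. ∎

**Proof of Theorem 1.** The upper bound in (a) was just shown. The lower bound is (11) with $\hat\mu=\mu$ and $t_1=0$.

For (b), suppose that along a subsequence of horizons two suboptimal arms $i,j$ each receive $o(T)$ offers in expectation. Include the agent's coin flips in the history, so that $u$ is always either an indicator vector or $\lambda$.

A round without an offer raises all head starts equally. On the good event, once $\tau\ge\tau_0$, an offer on arm $i$ in round $t$ raises $x_i$ by $O(t^{-\alpha})$. So $n$ such offers raise it by $O(n^{1-\alpha})$. Hence $x_i(\tau_e)$ and $x_j(\tau_e)$ exceed the smallest head start by $o(\tau_e)$ in probability.

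Rescale the ladder of Lemma 3 to end at time 1. In probability, its caps $h_i,h_j$ tend to zero, and by (4) so does its loss. By compactness there is an optimal ladder with $h_i=h_j=0$. Then (9) gives $\Delta_i=\Delta_j$, a contradiction. ∎

## D Proof of Theorem 3

The main step is the following lemma, proved in D.1.

**Lemma 6 (Stability).** *Let $q\le2$, and let $y,\tilde y$ be optimal ladders for $\mu,\tilde\mu\in\mathcal M$. Then $\int_0^1W|y-\tilde y|\lesssim|\mu-\tilde\mu|$, where $W$ is the weight of $y$.*

Work on the good event. Rescale the clock so that the planned ladder $y$ for the true means ends at time 1. Let $h$ be its caps and $H$ its level. Put $\epsilon=E_T/T=L^4/\sqrt T$. In these units the observed path has error $O(\epsilon)$.

*Step 1) Planned ladders are close.* The planned ladder for $\tilde\mu$ is $\tilde y^s(\tau)=s\tilde y(\tau/s)$ for some $s\asymp1$. Put $d=|\mu-\tilde\mu|$. Integrating $\dot N=(1+G)Z$ gives
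$$|s-1|\lesssim d+\int\tau^{q-2}|y-\tilde y|.$$
Since $p(1)\tau^{q-2}\le W$, Lemma 6 gives $p(1)|s-1|\lesssim d$. Also $|\tilde y^s-\tilde y|\lesssim|s-1|\tau$ and $\int W\tau\lesssim p(1)$. Hence
$$\int W|y-\tilde y^s|\lesssim d.\tag{12}$$

*Step 2) Removals are nearly on time.* Let $h_j^*$ be the level at which arm $j$ is removed. If it is never removed, let $h_j^*$ be the larger of $h_j$ and the final level. Since $\mu\in\mathcal C_t$ for all $t$, we have $h^*\ge h$. Put
$$e_j=\min(H,h_j^*)-\min(H,h_j),\qquad e=\max_je_j.$$
Suppose $h_j^*>h_j$, and let $\ell$ be the level at the start of the last round in which $j$ is listed. Then $h_j^*\le\ell+O(\epsilon)$. Moreover, some $\tilde\mu$ in the confidence set at that time has a planned cap above $\ell$ for arm $j$. By Lemma 2,
$$e_j\le\min(\ell,2|y-\tilde y^s|)+C\min(\tau,\epsilon).$$
If $\ell\le C\epsilon$, then $e_j\lesssim\min(\tau,\epsilon)$ and $\int We_j^2\lesssim\epsilon$. Otherwise Lemma 1 gives $|\mu-\tilde\mu|\lesssim\sqrt{L/(T\ell^q)}$. By (12),
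$$\int We_j^2\lesssim\ell^{1-q/2}\sqrt{L/T}+\epsilon\lesssim\epsilon,$$
because $q\le2$ and $\ell\lesssim1$. Thus $\int We^2\lesssim\epsilon$.

*Step 3) The final loss is small.* Let $y^*$ be the ladder with caps $h^*$. By Lemma 2, $|y^*-y|\lesssim e$, and the observed path is within $O(\epsilon)$ of $y^*$. Hence $N(y^*(\tau_e))=N(y(1))+O(\epsilon)$.

Also $|N(y^*(1))-N(y(1))|\lesssim\int\tau^{q-2}e$, so $|\tau_e-1|\lesssim\epsilon+\int\tau^{q-2}e$. By Cauchy–Schwarz and $p(1)\tau^{q-3}\le W$,
$$p(1)|\tau_e-1|^2\lesssim\epsilon^2+\int We^2\lesssim\epsilon.$$
Apply Lemma 5 to the ladder $y^*(\tau_e\tau)/\tau_e$, with $\bar e=C(e+|\tau_e-1|\tau)$. This gives $\Lambda(y^*(\tau_e))\lesssim\epsilon$.

In the original units, (4) now gives $vT-\Gamma_T\lesssim E_T$. Theorem 1(a) completes the proof. ∎

### D.1 Proof of Lemma 6

For grounded ladders $y,z$, possibly for different means, define
$$\operatorname{dist}(y,z)=\int\big|W^y\cdot(\tau,y)-W^z\cdot(\tau,z)\big|\,d\tau.$$
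This satisfies the triangle inequality. It is comparable to
$$\int\Big(\tau|W^y-W^z|+(W^y+W^z)|y-z|\Big).$$
We use three properties. The first is
$$|k_i^y(1)-k_i^z(1)|\lesssim\operatorname{dist}(y,z),\tag{13}$$
which holds because $\dot k_i$ is $W\tau$ times a bounded Lipschitz function of $y/\tau$. The second is
$$\operatorname{dist}(y,z)\lesssim|p^y(1)-p^z(1)|+\int(W^y+W^z)|y-z|.\tag{14}$$
Indeed, changing $p(1)$ alone costs the first term, by (5). When the terminal values agree,
$$|p^y-p^z|(\tau)\lesssim(p^y+p^z)(\tau)\int_\tau^1\frac{|y-z|(s)}{s^2}\,ds,$$
and (14) follows from Fubini's theorem and (5).

Third, suppose the means agree. Adding Lemma 4 to the same statement with $y$ and $z$ exchanged gives
$$\int(W^y+W^z)|y-z|^2\lesssim\sum_iw_i\big(k_i^z(1)-k_i^y(1)\big)\big(y_i(1)-z_i(1)\big).\tag{15}$$

*Reduction.* We prove that $\operatorname{dist}(y,\tilde y)\lesssim d=|\mu-\tilde\mu|$. Cut the segment from $\mu$ to $\tilde\mu$ at the at most $m^2$ points where the order of the coordinates changes. By the triangle inequality, it suffices to treat one piece.

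If either endpoint has all means equal, both terminal multipliers are $O(d)$, and we are done. Otherwise one arm is best at both endpoints and another is worst at both. So $h$ and $\tilde h$ share an infinite cap and a zero cap.

Let $\bar y$ be the ladder for $\mu$ with caps $\tilde h$. By (3) and (14), $\operatorname{dist}(\bar y,\tilde y)\lesssim d$. By (9) and (13),
$$\bar k_i(1)=\Delta_i\bar y_i(1)^{q-1}+O(d).\tag{16}$$

We now change the caps from $h$ to $\tilde h$ one at a time. Suppose $z$ is a ladder for $\mu$ whose $i$th cap is $h_i$ or $\tilde h_i$ for each $i$, and that $\operatorname{dist}(y,z)\lesssim d$. Initially $z=y$. Every such $z$ is grounded, and by (9) and (13),
$$k_i^z(1)=\Delta_iy_i(1)^{q-1}+O(d).\tag{17}$$

*A sign estimate.* We claim that, at time 1,
$$(k_i^z-\bar k_i)(\bar y_i-z_i)\le Cd\,|\bar y_i-z_i|.$$

- Suppose $\bar y_i>z_i$. If $z$ has not reached its $i$th cap, then $k_i^z=0$ and the claim holds. Otherwise that cap is below $\tilde h_i$, so it equals $h_i$. Then $y_i\le1+h_i<\bar y_i$, and (16) and (17) give the claim.
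- Suppose $\bar y_i<z_i$. If $\bar y$ has not reached its $i$th cap, then $\bar k_i=0$ and the claim holds. Otherwise $h_i>\tilde h_i$. Either $h_i$ is finite and $y_i=1+h_i>\bar y_i$, or $h_i=\infty$ and $\Delta_i=0$. In both cases (16) and (17) give the claim.

*Choosing the next cap.* Let $e_i=|\min(H^z,h_i^z)-\min(H^z,\tilde h_i)|$, and choose $j$ to maximize $e_j(1)$. If $e_j(1)=0$, then $z=\bar y$ on $[0,1]$, and we are done. Otherwise, Lemma 2, (15) and the sign estimate give
$$\int W^ze_j^2\lesssim\int W^z|\bar y-z|^2\lesssim d\,e_j(1).$$
Since $\dot H^z\asymp1$, the function $e_j$ is comparable to a ramp. So (7) gives $\int W^ze_j\lesssim d$.

Let $z^+$ be obtained from $z$ by changing cap $j$ to $\tilde h_j$. Then $|z^+-z|\lesssim e_j$ by Lemma 2. If $a$ is the midpoint of the ramp, then $\int_a^1e_j/\tau^2\lesssim1$, so $W^{z^+}\asymp W^z$ on $[a,1]$. By (14) and the first part of (7),
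$$\operatorname{dist}(z,z^+)\lesssim\int_a^1(W^z+W^{z^+})\,e_j\lesssim d.$$
After at most $m$ such steps we reach $\bar y$. ∎

## E Proof of Theorem 4

We use a standard fact. If one mean changes from $1/2$ to $1/2+d$ with $d$ small, then under any policy the law of the first $t$ rounds changes by $O(d\sqrt t)$ in total variation. This follows from the chain rule for relative entropy and Pinsker's inequality.

**Part (a).** Let all means be $1/2$. A given policy pulls some arm $j$ at most $T/m$ times in expectation. Always paying for $j$ gives $y_j\ge(1+G)\tau$ and $y_i=\tau$ for $i\ne j$. By Lemma 1, that policy pulls $j$ at least $(1/m+c)T$ times in expectation.

Now raise $\mu_j$ by $d=c'/\sqrt T$. For small $c'$, the two expected counts still differ by at least $cT/2$. So the regret is at least $cdT/2$.

**Part (b).** We need the following lemma, proved in E.1. The *share* of arm $i$ in a ladder is $N_i/N$ at time 1.

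**Lemma 7 (Symmetry Breaking).** *Let $q>2$. There is $f>0$, depending only on $\alpha$, such that for all $G\ge1$ and $m\ge m_0(\alpha,G)$ there are $a,\omega\in(0,1)$ with the following property. Suppose all $w_i$ are equal, and consider ladders with $h_1=\infty$. If the share of arm 1 is within $\omega$ of its supremum, then at least $fm$ other arms have cap at least $a$.*

*Step 1) The instances.* Put $C_\alpha=2^q/f$, which determines $\rho$. Set
$$t_1=\lceil T^{2(1-\rho)/(3-2\rho)}\rceil,\qquad d=c/\sqrt{t_1}.$$
Let $\mu^0=(\frac12+D,\frac12,\dots,\frac12)$, where the small constant $D>0$ is chosen in Step 2. For $j\ne1$, obtain $\mu^j$ by raising the $j$th mean by $d$.

Fix a policy. Let $J\ne1$ be an arm with the smallest $y_i$ among $i\ne1$ after round $t_1$. Some $j$ has $\mathbb P_{\mu^0}(J=j)\ge1/m$. For small $c$, it follows that $\mathbb P_{\mu^j}(J=j)\ge1/(2m)$.

Work under $\mu^j$, on the good event intersected with $\{J=j\}$. Take $y^\circ,h,s,\bar\tau$ from Lemma 3, and let $\hat y$ be $y^\circ$ rescaled to end at time 1. If $\Lambda(\hat y(1))\ge c_*d$, for a small constant $c_*$, then
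$$\Lambda(y(\tau_e))\ge cdT-CE_T.\tag{18}$$
In Steps 2–4, assume instead that $\Lambda(\hat y(1))<c_*d$.

*Step 2) Arm $j$ has a large cap.* The average reward of a ladder is
$$\tfrac12+D\cdot(\text{share of arm }1)+d\cdot(\text{share of arm }j).$$
So $\hat y$ maximizes the share of arm 1 up to $O(d/D)$. By (3), making the weights equal changes all shares by $O(D)$. For small $D$ and large $T$, Lemma 7 gives at least $fm$ arms $i\ne1$ with $h_i\ge a\bar\tau$.

Suppose $h_j<a\bar\tau/2$, and exchange the caps of $j$ and one such $i$. After relabeling, this changes the weights by $O(d)$. By (3), the share of arm 1 changes by $O(d)$, while the share of arm $j$ rises by a positive constant.

The average reward therefore rises by at least $cd-CDd$, with $c,C$ independent of $D$. For small $D$ and $c_*$, this contradicts $\Lambda(\hat y(1))<c_*d$. Hence $h_j\ge a\bar\tau/2$. From now on $D$ is fixed, and small enough that all weights are within a factor 2 of each other.

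*Step 3) The observed path was far from the ladder.* Let $\tau_1\asymp t_1^{1/q}$ be the clock after round $t_1$, and put $\tau_2=\tau_1+s$. Let $i\ne1$ be an arm with $h_i=0$. Then
$$y_j^\circ(\tau_2)-y_i^\circ(\tau_2)\ge\min(G\tau_2,h_j)\gtrsim\tau_2.$$
But $y_j(\tau_1)\le y_i(\tau_1)$, since $J=j$. Both paths are Lipschitz, so $|y^\circ(\tau)-y(\tau-s)|\gtrsim\tau_2$ on $[\tau_2-c\tau_1,\tau_2]$. Lemma 3 and (5) give
$$\Lambda(y(\tau_e))\ge c\,\tau_1g(\tau_1)-CE_T\ge c'\,t_1p(\tau_1)-CE_T.\tag{19}$$

*Step 4) The loss is amplified.* For $\tau\le c\bar\tau$, at least $fm$ arms of $y^\circ$ have not reached their caps. Consider an arm that has reached its cap. If $h_i\le\tau$, then $y_i^\circ/Y\le2/(1+G)$. Otherwise $h_i/C\le\tau<h_i$. Definition 1 therefore gives
$$\dot Y\le\kappa+C\sum_i\mathbf 1\{h_i/C\le\tau<h_i\},\qquad\kappa=(1+G)\big(1+C_\alpha(1+G)^{1-q}\big).$$
Integrating, and using $Y\ge\tau$, we obtain
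$$\frac1Y\ge\frac1{\kappa\tau}-C\sum_{i:h_i<\infty}\frac{h_i}{\tau^2}\,\mathbf 1\{\tau\ge h_i/C\}.$$
The subtracted term has bounded integral. Since $r/(\kappa q)=\rho$ and $\mu^*-v\gtrsim D$,
$$p(\tau_1)\gtrsim(\bar\tau/\tau_1)^{r/\kappa}\asymp(T/t_1)^\rho.$$

*Step 5) Conclusion.* By the choice of $t_1$, both $dT$ and $t_1(T/t_1)^\rho$ have order $T^{(2-\rho)/(3-2\rho)}$. One of (18) and (19) holds with probability at least $1/(3m)$. On the rest of the good event, $\Lambda(y(\tau_e))\ge-CE_T$ by Lemma 3. Equation (4) and Theorem 1(a) complete the proof. ∎

### E.1 Proof of Lemma 7

In this proof, constants depend only on $\alpha$. Let $n=m-1$, taken large in terms of $\alpha$ and $G$. Write $\langle\cdot\rangle$ for the average over arms $2,\dots,m$.

*Step 1) An exact formula for the share.* Put
$$B=\langle y^q\rangle,\qquad X=Y^q/n,\qquad I(\tau)=q\int_0^\tau\langle y^{q-1}\dot x\rangle.$$
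The share of arm 1 is $X/(X+B)$. The ladder equations give
$$\dot B=q\langle y^{q-1}\rangle+\dot I,\qquad\dot X+\dot B=(1+G)\,q\big(\langle y^{q-1}\rangle+n^{-1/q}X^\alpha\big).$$
For the caps $(\infty,0,\dots,0)$ we have $X=RB$ for a constant $R$, where
$$1+R=(1+G)(1+\beta),\qquad\beta=n^{-1/q}R^\alpha.$$
As $n\to\infty$, we have $\beta\to0$. For $\beta\le1$, the constant $K=(1+G)/R$ lies in $[1/2,2]$.

For a general ladder, write $X=R(B+\zeta)$. The share is a continuous, strictly increasing function of $\zeta(1)/B(1)$. Substitution gives
$$\dot\zeta=K\Big[q\beta\big((B+\zeta)^\alpha-\langle y^{q-1}\rangle\big)-(1+\beta)\dot I\Big].$$
By concavity, $(B+\zeta)^\alpha-B^\alpha$ equals $\zeta$ times a number in $[0,B^{\alpha-1}]\subseteq[0,1/\tau]$. Put $\Phi=B^\alpha-\langle y^{q-1}\rangle$, which is nonnegative by Jensen's inequality. Since $\zeta/\tau^q$ is bounded near zero, variation of constants gives
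$$\zeta(1)=K\int_0^1\Theta\,\big[q\beta\Phi-(1+\beta)\dot I\big]\,d\tau,\qquad1\le\Theta(\tau)\le\tau^{-2q\beta}.\tag{20}$$

*Step 2) Unequal treatment helps.* Let $a_0=\beta^{1/(q-2)}$, so that $\beta a_0^2=a_0^q$. Give the cap $a_1=c_1a_0$ to $\lfloor n/2\rfloor$ of the competitors, and the cap zero to the rest.

The cap $a_1$ is reached at a time $\sigma\in[a_1/(2G),a_1]$. Until then the ladder is linear, so $I(\tau)=I(\sigma)(\tau/\sigma)^q$ with $I(\sigma)\le(2a_1)^q$. Afterwards $I$ is constant. Since $\sigma^{-2q\beta}\to1$ as $n\to\infty$, we get $\int\Theta\dot I\lesssim a_1^q$.

On $[1/2,1]$, strict concavity gives $\Phi\gtrsim a_1^2$. By (20), $\zeta(1)\ge c\beta a_1^2-Ca_1^q$. Because $q>2$, a small enough $c_1$ gives
$$\zeta(1)/B(1)\ge2c_2a_0^q$$
for a constant $c_2>0$. We can therefore choose $\omega$ so that every ladder within $\omega$ of the best share has $\zeta(1)/B(1)\ge c_2a_0^q$. Since $B(1)\ge1$, such a ladder has $\zeta(1)\ge c_2a_0^q$.

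*Step 3) A constant fraction of the arms is needed.* Take such a ladder. Write $x_i=x_i(1)$ and $\xi=\langle x^q\rangle^{1/q}$. Then $I(1)\ge\xi^q$, and
$$\Phi\le(\tau+\xi)^{q-1},\qquad\Phi\lesssim\tau^{q-3}\langle x^2\rangle+\xi^q/\tau.$$
The first bound follows from Minkowski's inequality. For the second, the tangent bound $B^\alpha\le\tau^{q-1}+\alpha(B-\tau^q)/\tau$ gives $\Phi\le\langle\varphi(y-\tau)\rangle$. Here $\varphi(0)=0$ and $\varphi'(s)=(q-1)(\tau+s)^{q-2}s/\tau$, so $\varphi(s)\lesssim\tau^{q-3}s^2+s^q/\tau$.

Let $\vartheta=\min(q-2,1)/2$, and take $n$ so large that $2q\beta\le\vartheta$. If $\xi\ge1$, the first bound and (20) would make $\zeta(1)$ negative for large $n$. So $\xi<1$. Using the first bound on $[0,\xi]$ and the second on $[\xi,1]$, (20) gives
$$c_2a_0^q+\tfrac12\xi^q\le C\beta\big(\langle x^2\rangle+\xi^{q-\vartheta}\big).$$
Since $\langle x^2\rangle\le\xi^2$ and $q-\vartheta>2$, this implies $\xi\lesssim a_0$. Then $\beta\xi^{q-\vartheta}=o(a_0^q)$ as $n\to\infty$, so $\langle x^2\rangle\ge2c_3^2a_0^2$ for a constant $c_3>0$.

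Let $\phi$ be the fraction of competitors with $x_i\ge a:=c_3a_0$. By Hölder's inequality,
$$2c_3^2a_0^2\le\langle x^2\rangle\le c_3^2a_0^2+\phi^{1-2/q}\xi^2.$$
Since $\xi\lesssim a_0$, the fraction $\phi$ is bounded below by a positive constant that depends only on $\alpha$. Each of these arms has cap at least $a$. ∎
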